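\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Vb}{\mathbb{V}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xic}{\xi_{\mathrm{c}}}

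\begin{document}

\title{Monotone Mean-Variance Portfolio Selection\\ With Arbitrary Closed Convex Constraints\\ Under Constant-Coefficient Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We compare precommitted monotone mean-variance (MMV) and mean-variance (MV) portfolio selection in a diffusion market with constant coefficients. The amounts held in the risky assets are confined to a nonempty closed convex set $\Pi$, which need not be conic or contain the origin. Each problem has a unique optimal strategy. The two strategies coincide if and only if $0\in\Pi$ or all portfolios in $\Pi$ have the same expected excess return, and the two values coincide if and only if $0\in\Pi$. Sufficiency of $0\in\Pi$ was known; the classification completes the answer to a question of Shen and Zou (2022). When $0\notin\Pi$, we also identify the exponent of the gap between the two values, with an error bound that is uniform in the constraint set and the risk aversion.
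\end{abstract}

\section{Introduction}
\label{sec:intro}

An investor with the mean-variance (MV) preferences of \cite{markowitz1952} and risk aversion $\theta>0$ ranks a payoff $X\in\Lc^2(\Pb)$ by
\begin{align}
\label{eq:MV}
\wt J_\theta(X)=\Eb[X]-\frac{\theta}{2}\Vb[X].
\end{align}
Since large gains add to the variance, this investor may reject a payoff in favor of a smaller one. The monotone mean-variance (MMV) preferences of \cite{maccheroni2009} remove this defect. They are given by
\begin{align}
\label{eq:MMV}
J_\theta(X)=\inf\Big\{\Eb[ZX]+\frac{1}{2\theta}\big(\Eb[Z^2]-1\big):\ Z\in\Lc^2(\Pb),\ Z\ge0,\ \Eb[Z]=1\Big\}.
\end{align}
We have $J_\theta\ge\wt J_\theta$, with equality on the monotone region $\{X: X-\Eb[X]\le 1/\theta\}$.

In continuous time, the two preferences often select the same portfolio. Without constraints, this was found by \cite{trybula2019} in a stochastic factor model and proved by \cite{strub2020} for continuous prices in general. Equivalence criteria for markets with jumps are given by \cite{cerny2020}, \cite{li2022jump,li2024martingale}, and \cite{cerny2025}. \cite{shen2022} prove the equivalence under a convex cone constraint in a geometric Brownian motion (GBM) model, and ask whether it persists for general convex constraints. \cite{hu2023} extend the conic result to random coefficients. \cite{du2023} obtain the equivalence for continuous prices and general trading constraints, provided that holding no risky asset is admissible (see the account in Section 6 of \citealp{hu2023}).

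This proviso excludes minimum holdings, fixed budgets for the risky assets, and narrow bands around a risky benchmark.\footnote{Constraint sets without the origin are also used by \cite{larsen2013} in utility maximization, where they can encode a random endowment.} Nevertheless, the existing results are sometimes summarized by saying that the two problems can differ only when prices jump (see the introductions of \citealp{li2022jump,li2024martingale}). The purpose of this paper is to settle the comparison for every nonempty closed convex set $\Pi$ in the GBM model of \cite{shen2022}. With $B$ denoting the vector of excess returns, we obtain the following results in that model.
\begin{enumerate}
\item[(1)] Both problems have a unique optimal strategy. After multiplication by the transposed volatility matrix, both strategies take values on one curve, the projection onto the constraint set of the line spanned by the market price of risk (Theorems \ref{thm:MMV}, \ref{thm:MV}, and \ref{thm:main}).
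\item[(2)] The two strategies coincide \emph{if and only if} $0\in\Pi$ or $\pi^\top B$ is constant on $\Pi$. The two values coincide \emph{if and only if} $0\in\Pi$ (Theorem \ref{thm:main}). Neither criterion involves the horizon, the risk aversion, or the volatility.
\item[(3)] Suppose $0\notin\Pi$, and let $\delta>0$ be the smallest volatility of a portfolio in $\Pi$. The gap between the two values equals $\theta\delta^2\exp\{-\Sc+O(1+\sqrt{\Sc})\}$, where $\Sc$ is given explicitly in \eqref{eq:S} and the error term is uniform in $\Pi$ and $\theta$ (Theorem \ref{thm:gap}).
\end{enumerate}

Let us compare these results with the closest work. \cite{hu2023} and \cite{du2023} allow more general prices than we do, and the sufficiency of $0\in\Pi$ in (2) is due to the latter; we reprove it only for completeness. Our contribution concerns $0\notin\Pi$. In that case the values differ because the optimal MV wealth leaves the monotone region, a mechanism recorded in Theorem 2 of \cite{li2024martingale}. This does not decide whether the \emph{strategies} differ, as the second alternative in (2) shows. Moreover, the closed-form solutions of the conic case are lost, and so is the option of leaving the market once a target is reached. Even the existence of a square-integrable optimal MMV strategy therefore needs a proof. We replace these tools by bounds on the investor's risk tolerance (Lemma \ref{lem:key}), on which all three results rest.

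Section \ref{sec:model} describes the market and the two problems. Section \ref{sec:main} solves and compares them, and Section \ref{sec:con} concludes.

\section{Model}
\label{sec:model}

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\Fc_T,\Pb)$ with augmented natural filtration $(\Fc_t)_{t\in[0,T]}$, and write $\Eb_t=\Eb[\,\cdot\,|\Fc_t]$. There is a risk-free asset with constant rate $r\in\Rb$. There are also $n\le d$ risky assets, which follow GBMs with constant excess return vector $B\in\Rb^n$ and constant volatility matrix $\sigma\in\Rb^{n\times d}$. We assume that $\Sigma:=\sigma\sigma^\top$ is positive definite. If $\pi(t)$ is the vector of amounts held in the risky assets, wealth satisfies
\begin{align}
\label{eq:dX}
\dd X(t)=\big(rX(t)+\pi(t)^\top B\big)\dd t+\pi(t)^\top\sigma\,\dd W(t),\qquad X(0)=x_0\in\Rb.
\end{align}
Let $\Pi\subset\Rb^n$ be nonempty, closed, and convex. The set $\Ac$ of admissible strategies consists of the progressively measurable $\Pi$-valued processes with $\Eb\int_0^T|\pi(t)|^2\dd t<\infty$. Strategies that agree $\dd t\otimes\Pb$-a.e.\ are identified.

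\begin{problem}[Constrained MMV Problems]
\label{prob:MMV}
Find $\pi^*(\cdot)\in\Ac$ that attains $V:=\sup_{\pi(\cdot)\in\Ac}J_\theta(X(T))$.\footnote{\cite{shen2022} take the infimum in \eqref{eq:MMV} over equivalent measures. This gives the same functional, since $(1-\varepsilon)Z+\varepsilon\to Z$ in $\Lc^2(\Pb)$.}
\end{problem}

\begin{problem}[Constrained MV Problems]
\label{prob:MV}
Find $\wt\pi^*(\cdot)\in\Ac$ that attains $\wt V:=\sup_{\pi(\cdot)\in\Ac}\wt J_\theta(X(T))$.
\end{problem}

Put $h(t):=\ee^{r(T-t)}$, $\xi:=\sigma^\top\Sigma^{-1}B$, and $K:=\sigma^\top\Pi$. Then $\sigma\xi=B$, and $K$ is closed and convex because $\sigma^\top$ is injective. Define
\begin{align}
\label{eq:gamma}
\gamma(\rho):=\Proj_K[\rho\xi],\qquad m(\rho):=|\gamma(\rho)|\quad(\rho\in\Rb),\qquad \delta:=m(0).
\end{align}
Thus $\delta=0$ if and only if $0\in\Pi$. By the projection theorem, $\gamma(\rho)$ is the only point $z\in K$ such that
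\begin{align}
\label{eq:proj}
(\rho\xi-z)\cdot(z'-z)\le0\qquad\text{for all }z'\in K.
\end{align}
Throughout, $C$ denotes a positive constant that depends only on $(r,T,|\xi|)$ and may change from line to line.

\section{Main Results}
\label{sec:main}

Section \ref{sub:aux} develops the tools shared by the two problems. Sections \ref{sub:MMV} and \ref{sub:MV} treat Problems \ref{prob:MMV} and \ref{prob:MV}, and Section \ref{sub:com} compares their solutions.

\subsection{Auxiliary Problems}
\label{sub:aux}

We start with the curve $\gamma$. Part (ii) below takes the place of the homogeneity of the projection onto a cone. Inequalities of this kind are familiar from projected gradient methods (see \citealp{calamai1987}).

\begin{lemma}
\label{lem:gamma}
\begin{enumerate}
\item[(i)] $|\gamma(\rho)-\gamma(\rho')|^2\le(\rho-\rho')\,\xi\cdot(\gamma(\rho)-\gamma(\rho'))$. In particular, $\gamma$ and $m$ are $|\xi|$-Lipschitz, and $\xi\cdot\gamma$ is nondecreasing.
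\item[(ii)] $m(\rho)\le m(\lambda\rho)\le\lambda m(\rho)$ for all $\rho\in\Rb$ and $\lambda\ge1$.
\item[(iii)] $\gamma$ is constant on $\Rb$ if and only if $\pi^\top B$ is constant on $\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding \eqref{eq:proj} for $\rho$ and for $\rho'$ gives (i). For (ii), let $z=\gamma(\rho)$ and $z'=\gamma(\lambda\rho)$. Adding $\lambda(\rho\xi-z)\cdot(z'-z)\le0$ to $(\lambda\rho\xi-z')\cdot(z-z')\le0$ gives $(z'-\lambda z)\cdot(z'-z)\le0$. By the Cauchy--Schwarz inequality, $(|z'|-\lambda|z|)(|z'|-|z|)\le0$, which is (ii). Finally, $\gamma$ is constant exactly when $(\rho\xi-\gamma(0))\cdot(z'-\gamma(0))\le0$ for all $\rho\in\Rb$ and $z'\in K$. As this holds at $\rho=0$, it is equivalent to $\xi\cdot z'$ being constant on $K$. Since $\xi\cdot\sigma^\top\pi=\pi^\top B$, we obtain (iii).
\end{proof}

To treat both preferences together, set
\[
\psi(y):=y^-=\max\{-y,0\}\quad\text{(MMV case)},\qquad \psi(y):=-y\quad\text{(MV case)}.
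\]
The next lemma is known. It is the embedding of \cite{zhou2000} in the MV case, and the truncated quadratic representation of \cite{cerny2012} and \cite{cerny2020} in the MMV case.

\begin{lemma}
\label{lem:embed}
For $X\in\Lc^2(\Pb)$, the number $J_\theta(X)$, respectively $\wt J_\theta(X)$, equals
\begin{align}
\label{eq:embed}
\max_{c\in\Rb}\Big\{c-\frac1{2\theta}-\frac\theta2\,\Eb\big[\psi(X-c)^2\big]\Big\}.
\end{align}
The only maximizer, called the threshold of $X$, is the solution of $\Eb[\psi(X-c)]=1/\theta$.
\end{lemma}

\begin{proof}
The function in braces is concave, and its derivative $1-\theta\Eb[\psi(X-c)]$ has exactly one zero. In the MV case, substitute this zero, $c=\Eb[X]+1/\theta$. In the MMV case, use $Z(X-c)+Z^2/(2\theta)\ge-\frac\theta2\psi(X-c)^2$ for $Z\ge0$. Equality holds for $Z=\theta\psi(X-c)$, which has mean one at the threshold.
\end{proof}

For $\pi(\cdot)\in\Ac$ and $c\in\Rb$, the processes $Y_t=h(t)X(t)-c$ and $u_t=h(t)\sigma^\top\pi(t)$ satisfy
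\begin{align}
\label{eq:dY}
\dd Y_s=u_s\cdot(\xi\,\dd s+\dd W(s)),\qquad u_s\in h(s)K.
\end{align}
A \emph{controlled process} on $[t,T]$ is a solution of \eqref{eq:dY} with $Y_t\in\Lc^2(\Fc_t)$ and $u$ progressively measurable and square-integrable. It is a martingale under the measure $\Pb^0$ with density $\exp(-\xi\cdot W(T)-|\xi|^2T/2)$, whose expectation we denote by $\Eb^0$. By the Cauchy--Schwarz inequality,
\begin{align}
\label{eq:CS}
\big(\Eb^0_t[Z]\big)^2\le\ee^{|\xi|^2(T-t)}\,\Eb_t[Z^2],\qquad Z\in\Lc^2(\Pb).
\end{align}

The auxiliary problem is to minimize $\Eb[\psi(Y_T)^2]$ for a given $Y_t$. To a controlled process we attach the continuous martingales $R$ and $N$ and the integrand $q$ defined by
\[
R_s:=\Eb_s[\psi(Y_T)],\qquad \dd R_s=q_s\cdot\dd W(s),\qquad N_s:=\Eb_s[R_T^2].
\]
If $Y'$ is another controlled process, with control $u'$, It\^o's formula gives
\begin{align}
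\label{eq:prod}
\Eb_s\big[R_T(Y'_T-Y_T)\big]=R_s(Y'_s-Y_s)+\Eb_s\int_s^T(R_l\xi+q_l)\cdot(u'_l-u_l)\,\dd l
\end{align}
for every stopping time $s\in[t,T]$. We call $Y$ an \emph{extremal} if, $\dd s\otimes\Pb$-a.e.,
\begin{align}
\label{eq:FOC}
(R_s\xi+q_s)\cdot(h(s)z-u_s)\le0\qquad\text{for all }z\in K.
\end{align}
The function $\psi^2$ is convex with derivative $-2\psi$. Hence \eqref{eq:prod} shows that $Y$ solves the auxiliary problem if and only if it is an extremal. (For necessity, take $z$ in a countable dense subset of $K$, and let $u'=hz$ where \eqref{eq:FOC} fails and $u'=u$ elsewhere.)

We say that $(K,\psi)$ is \emph{solvable} if, for each $(t,y)\in[0,T)\times\Rb$, the problem with $Y_t=y$ has a minimizer among the controls adapted to the increments of $W$ after $t$. The preceding argument, run in the filtration of these increments, shows that such a minimizer is an extremal. It is independent of $\Fc_t$, so $\varphi(t,y):=R_t$ and $w(t,y):=\sqrt{N_t}$ are deterministic. Inequality \eqref{eq:mono} below shows that they do not depend on the minimizer chosen.

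\begin{lemma}
\label{lem:key}
Suppose $(K,\psi)$ is solvable.
\begin{enumerate}
\item[(i)] For $t<T$ and $y>y'$, the slope $A:=(\varphi(t,y')-\varphi(t,y))/(y-y')$ lies in $[0,1]$ and satisfies $A\,w(t,y)^2\ge(\varphi(t,y)^+)^2$. In the MV case, $A\ge\ee^{-|\xi|^2(T-t)}$.
\item[(ii)] Every extremal satisfies $R_t=\varphi(t,Y_t)$ a.s.\ for each $t<T$ in its time interval. Moreover, there is a progressively measurable $[0,1]$-valued process $a$ such that, a.e.,
\begin{align}
\label{eq:key}
q_t=-a_tu_t,\qquad a_tN_t\ge(R_t^+)^2,\qquad u_t=h(t)\,\gamma\Big(\frac{R_t}{a_th(t)}\Big)\ \text{ on }\{a_t>0\}.
\end{align}
In the MV case, $a_t\ge\ee^{-|\xi|^2(T-t)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1.} We use the monotonicity argument for forward-backward equations (cf.\ \citealp{hu1995}). Let $Y$ and $Y'$ be extremals on $[t,T]$. By \eqref{eq:prod} and \eqref{eq:FOC},
\begin{align}
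\label{eq:one}
R_t(Y_t-Y'_t)\le\Eb_t\big[R_T(Y_T-Y'_T)\big].
\end{align}
Add the same inequality with the roles exchanged. Since $\psi$ is nonincreasing and $1$-Lipschitz, we get
\begin{align}
\label{eq:mono}
(R_t-R'_t)^2\le\Eb_t\big[(R_T-R'_T)^2\big]\le-(R_t-R'_t)(Y_t-Y'_t).
\end{align}
Thus $|R_t-R'_t|\le|Y_t-Y'_t|$, and the middle term of \eqref{eq:mono} is at most $(Y_t-Y'_t)^2$. The triangle inequality then gives $|\sqrt{N_t}-\sqrt{N'_t}|\le|Y_t-Y'_t|$. In particular, $\varphi(t,\cdot)$ and $w(t,\cdot)$ are $1$-Lipschitz and $A\in[0,1]$. Letting $Y'$ start from each rational number, we find
\begin{align}
\label{eq:markov}
R_t=\varphi(t,Y_t),\qquad N_t=w(t,Y_t)^2\qquad\text{a.s.}
\end{align}

\emph{Step 2.} Let $Y$ and $Y'$ be the minimizers starting from $y>y'$ at time $t$. By \eqref{eq:mono},
\begin{align}
\label{eq:slope}
A(y-y')^2\ge\Eb\big[(R_T-R'_T)^2\big]\ge\big(w(t,y')-w(t,y)\big)^2.
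\end{align}
In the MV case $R_T-R'_T=Y'_T-Y_T$, so \eqref{eq:CS} gives $A\ge\ee^{-|\xi|^2(T-t)}$. In both cases, $R_TY_T=-R_T^2$ and $-R_TY'_T\le R_TR'_T$. Hence \eqref{eq:one} yields
\[
\varphi(t,y)(y-y')\le\Eb[R_TR'_T]-\Eb[R_T^2]\le w(t,y)\big(w(t,y')-w(t,y)\big).
\]
Together with \eqref{eq:slope}, this proves (i).

\emph{Step 3.} We pass from slopes to diffusion coefficients without assuming any regularity of $\varphi$ in time. Let $Y$ be an extremal, and let $t<T$ be a Lebesgue point of the $\Lc^2(\Pb)$-valued map $s\mapsto(u_s,q_s)$; almost every $t$ is one. With $G_\varepsilon:=(W(t+\varepsilon)-W(t))/\sqrt\varepsilon$, we have in $\Lc^2(\Pb)$
\[
Y_{t+\varepsilon}=Y_t+\sqrt\varepsilon\,u_t\cdot G_\varepsilon+o(\sqrt\varepsilon),\qquad
R_{t+\varepsilon}=R_t+\sqrt\varepsilon\,q_t\cdot G_\varepsilon+o(\sqrt\varepsilon).
\]
Every random variable is a.s.\ a functional of $W$. Let a hat denote the same functional evaluated at the reflected Brownian motion $2W(\cdot\wedge t)-W(\cdot)$. This operation preserves laws, fixes $\Fc_t$-measurable variables, and changes the sign of $G_\varepsilon$. Put
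\[
\alpha_\varepsilon:=\frac{Y_{t+\varepsilon}-\wh Y_{t+\varepsilon}}{2\sqrt\varepsilon},\qquad
\chi_\varepsilon:=\frac{R_{t+\varepsilon}-\wh R_{t+\varepsilon}}{2\sqrt\varepsilon}.
\]
As $\varepsilon\downarrow0$, the vector $(\alpha_\varepsilon,\chi_\varepsilon,R_{t+\varepsilon},\wh R_{t+\varepsilon},N_{t+\varepsilon},\wh N_{t+\varepsilon})$ converges in law to $(u_t\cdot G,q_t\cdot G,R_t,R_t,N_t,N_t)$, where $G$ is a standard normal vector independent of $\Fc_t$. Relation \eqref{eq:markov} at time $t+\varepsilon$ also holds with hats. Therefore (i) gives
\[
\chi_\varepsilon^2\le-\alpha_\varepsilon\chi_\varepsilon,\qquad
\alpha_\varepsilon^2\,\big(R_{t+\varepsilon}^+\wedge\wh R_{t+\varepsilon}^+\big)^2\le-\alpha_\varepsilon\chi_\varepsilon\,\big(N_{t+\varepsilon}\vee\wh N_{t+\varepsilon}\big),
\]
and, in the MV case, $\ee^{-|\xi|^2(T-t)}\alpha_\varepsilon^2\le-\alpha_\varepsilon\chi_\varepsilon$. These conditions define closed sets, so they pass to the limit. Since $G$ has full support, a.s.\ they hold with $G$ replaced by any $x\in\Rb^d$.

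The first one reads $(q_t\cdot x)^2\le-(u_t\cdot x)(q_t\cdot x)$. It forces $q_t=-a_tu_t$ with $a_t\in[0,1]$, where we set $a_t=1$ if $u_t=0$. The other two give the lower bounds on $a_t$, which are trivial when $u_t=0$. Finally, dividing \eqref{eq:FOC} by $a_th(t)^2$ and using \eqref{eq:proj} gives the formula for $u_t$.
\end{proof}

\begin{lemma}
\label{lem:outer}
If $(K,\psi)$ is solvable, the corresponding Problem \ref{prob:MMV} or \ref{prob:MV} has an optimal strategy. If $X$ is an optimal wealth process and $c$ is the threshold of $X(T)$, then $Y=hX-c$ is an extremal with $R_0=1/\theta$. The optimal strategy is unique if $\varphi(t,\cdot)$ is strictly decreasing for all $t<T$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:embed}, the value is the supremum over $c$ of the continuous function $c-\frac1{2\theta}-\frac\theta2w(0,h(0)x_0-c)^2$. Since $Y_0^-\le\Eb^0|\psi(Y_T)|$, \eqref{eq:CS} gives $w(0,y)^2\ge\ee^{-|\xi|^2T}(y^-)^2$. Hence the function tends to $-\infty$ as $|c|\to\infty$, and the supremum is attained.

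An optimal strategy and its threshold jointly maximize the expression in \eqref{eq:embed}, so $Y$ is an extremal with $R_0=1/\theta$. Under strict monotonicity, the equation $\varphi(0,h(0)x_0-c)=1/\theta$ determines $c$. Then \eqref{eq:mono} determines $R$, and $R_t=\varphi(t,Y_t)$ determines $Y$ and hence $u$.
\end{proof}

We also need two standard facts about nondegenerate martingales. The first is a convex comparison in the spirit of \cite{hajek1985}.

\begin{lemma}
\label{lem:nondeg}
Let $M$ be a continuous martingale on $[0,T]$ with $\dd\langle M\rangle_t=\varsigma_t^2\dd t$ and $\varsigma_t\ge b$ for a constant $b>0$. Let $p(s,x):=\Eb[(x+b\sqrt s\,G)^-]$, where $G$ is a standard normal variable.
\begin{enumerate}
\item[(i)] $\Eb[M_T^-|\Fc_\tau]\ge p(T-\tau,M_\tau)$ for every stopping time $\tau\le T$.
\item[(ii)] If $M_0$ is deterministic and $\varsigma_t/(1+|M_t|)$ is bounded, the law of $M_T$ has support $\Rb$.
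\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $p_s=\frac12b^2p_{xx}\ge0$. Thus $p(T+\varepsilon-t,M_t)$ is a local submartingale. It is a submartingale, being nonnegative and bounded by $|M_t|$ plus a constant. Let $\varepsilon\downarrow0$.

(ii) Fix $x\in\Rb$ and $\varepsilon>0$. Put $Z_t:=(M_t-M_0-(x-M_0)t/T)/\varepsilon$ and $P_t:=(1-Z_t^2)^+$. The function $((1-z^2)^+)^3$ is of class $\mathrm C^2$, and $\varsigma$ is bounded on $\{P>0\}$. By It\^o's formula, there are positive constants $c_1,c_2,c_3$ such that the drift of $P^3$ is at least
\[
c_1Z^2P-c_2P^2=c_1P-(c_1+c_2)P^2\ge-c_3P^3.
\]
Hence $\Pb(|M_T-x|<\varepsilon)\ge\Eb[P_T^3]\ge\ee^{-c_3T}$.
\end{proof}

\subsection{Solution to Constrained MMV Problems}
\label{sub:MMV}

Here $\psi(y)=y^-$. The loss does not penalize large gains, so a minimizing sequence of controls need not be bounded. The second relation in \eqref{eq:key} supplies the missing estimate. The case $0\in\Pi$ is postponed to Section \ref{subsub:in}.

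\begin{theorem}
\label{thm:MMV}
Suppose $0\notin\Pi$. Problem \ref{prob:MMV} has a unique optimal strategy $\pi^*(\cdot)$. Let $X^*$ be its wealth process, $\kappa$ the threshold of $X^*(T)$, and $R^*_t:=\Eb_t[(\kappa-X^*(T))^+]$. Then, a.e.,
\begin{align}
\label{eq:pi_MMV}
\pi^*(t)=\Sigma^{-1}\sigma\,\gamma(\rho^*_t)
\end{align}
for a progressively measurable process $\rho^*$ with $0<R^*_t/h(t)\le\rho^*_t\le C(\delta+R^*_t)$.
\end{theorem}

\begin{proof}
Under $\Pb^0$, a controlled process is a martingale with volatility at least $\delta\min h>0$. Lemma \ref{lem:nondeg}(i) and $\Pb^0\sim\Pb$ show that $R_t>0$ a.s.\ for $t<T$.

Assume for the moment that $(K,\psi)$ is solvable, and let $Y$ be an extremal with a deterministic initial value. By \eqref{eq:key}, $a_t>0$ and $u_t=h(t)\gamma(\rho_t)$, where
\begin{align}
\label{eq:rho}
\frac{R_t}{h(t)}\le\rho_t:=\frac{R_t}{a_th(t)}\le\frac{N_t}{h(t)R_t}.
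\end{align}
Since $m(\rho)\le\delta+|\xi||\rho|$, we have $|q_t|=a_t|u_t|\le h(t)\delta+|\xi|R_t$. Therefore $R$ has moments of all orders, and for $s\ge t$,
\[
\Eb_t[R_s^3]=R_t^3+3\,\Eb_t\int_t^sR_l|q_l|^2\dd l\le R_t^3+C\delta^2R_t+C\int_t^s\Eb_t[R_l^3]\,\dd l.
\]
Gronwall's lemma and the Cauchy--Schwarz inequality give $N_t\le(R_t\,\Eb_t[R_T^3])^{1/2}\le CR_t(\delta+R_t)$. By \eqref{eq:rho},
\begin{align}
\label{eq:apriori}
\rho_t+|u_t|\le C(\delta+R_t).
\end{align}

We now prove solvability. For $j\ge\delta$, let $K_j:=K\cap\{|z|\le j\}$. This set contains $\gamma(0)$ and has distance $\delta$ from the origin. The loss is convex and continuous in $u\in\Lc^2(\dd s\otimes\Pb)$, hence weakly lower semicontinuous. By weak compactness, $(K_j,\psi)$ is solvable.

Fix $(t,y)$ and let $u^j$ be a minimizer for $K_j$. Its loss is at most that of the control $h\gamma(0)$. By \eqref{eq:apriori} and $\Eb[R_s^2]\le\Eb[R_T^2]$, the sequence $(u^j)$ is bounded in $\Lc^2$. Let $u$ be a weak limit of a subsequence. It is a control for $K$, because the controls adapted to the increments after $t$ form a closed convex set. Any such control $u'$ is the strong limit of the $K_j$-controls $u'\one_{\{|u'|\le jh\}}+h\gamma(0)\one_{\{|u'|>jh\}}$, whose losses are at least those of $u^j$. Thus $u$ is a minimizer, and $(K,\psi)$ is solvable.

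Since $\varphi>0$, Lemma \ref{lem:key}(i) shows that $\varphi(t,\cdot)$ is strictly decreasing. Lemma \ref{lem:outer}, \eqref{eq:rho}, and \eqref{eq:apriori} complete the proof.
\end{proof}

\subsection{Solution to Constrained MV Problems}
\label{sub:MV}

Here $\psi(y)=-y$. Existence for MV problems with convex constraints is classical (see, e.g., \citealp{labbe2007}). What we need are the bounds in the next theorem. Put $a_{\min}:=\ee^{-|\xi|^2T}$.

\begin{theorem}
\label{thm:MV}
Problem \ref{prob:MV} has a unique optimal strategy $\wt\pi^*(\cdot)$. Let $\wt X^*$ be its wealth process, and put
\[
\beta:=\Eb[\wt X^*(T)]+\frac1\theta,\qquad \wt R_t:=\beta-\Eb_t[\wt X^*(T)],\qquad D_t:=\frac{\wt R_t}{h(t)}.
\]
There is a progressively measurable process $a$ with $\ee^{-|\xi|^2(T-t)}\le a_t\le1$ such that
\begin{align}
\label{eq:pi_MV}
\wt\pi^*(t)=\Sigma^{-1}\sigma\,\gamma(D_t/a_t),\qquad \dd\wt R_t=\wt q_t\cdot\dd W(t),\qquad \wt q_t=-h(t)\,a_t\,\gamma(D_t/a_t).
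\end{align}
Moreover, a.e.,
\begin{align}
\label{eq:MVbounds}
a_{\min}\,m(D_t)\le\frac{|\wt q_t|}{h(t)}\le m(D_t),\qquad\text{and}\qquad
\frac1{a_t}\le1+C\,\frac{m(D_t)^2}{D_t^2}\ \text{ on }\{D_t>0\}.
\end{align}
\end{theorem}

\begin{proof}
Let $Y$ start from $(t,y)$. The drift of $\ee^{2|\xi|^2s}(Y_s-y)^2$ is at least $|u_s|^2/2$, so $\Eb\int_t^T|u_s|^2\dd s\le C\,\Eb[(Y_T-y)^2]$. Minimizing sequences are thus bounded, and $(K,\psi)$ is solvable by weak compactness. Lemmas \ref{lem:key} and \ref{lem:outer} give existence, uniqueness, and \eqref{eq:pi_MV}. Lemma \ref{lem:gamma}(ii) gives the first part of \eqref{eq:MVbounds}.

For $s\ge t$, that part and Lemma \ref{lem:gamma} imply
\[
|\wt q_s|\le h(s)\,m\big(\wt R_t/h(s)\big)+|\xi||\wt R_s-\wt R_t|\le C\,m(D_t)+|\xi||\wt R_s-\wt R_t|.
\]
By Gronwall's lemma, $\Eb_t[\wt R_T^2]\le\wt R_t^2+C\,m(D_t)^2$. The second relation in \eqref{eq:key} now gives the second part of \eqref{eq:MVbounds}.
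\end{proof}

\subsection{Comparison Results}
\label{sub:com}

The following theorem is our main result. It is proved in Sections \ref{subsub:in} and \ref{subsub:out}.

\begin{theorem}
\label{thm:main}
In the market of Section \ref{sec:model}, let $\Pi$ be any nonempty closed convex set, $\theta>0$, and $x_0\in\Rb$. Problems \ref{prob:MMV} and \ref{prob:MV} have unique optimal strategies $\pi^*(\cdot)$ and $\wt\pi^*(\cdot)$, and
\begin{enumerate}
\item[(a)] $V=\wt V$ if and only if $0\in\Pi$;
\item[(b)] $\pi^*(\cdot)=\wt\pi^*(\cdot)$ if and only if $0\in\Pi$ or $\pi^\top B$ is constant on $\Pi$.
\end{enumerate}
\end{theorem}

From now on, $\wt R$, $\wt q$, $D$, and $a$ are as in Theorem \ref{thm:MV}, and
\[
\Delta:=V-\wt V,\qquad \tau:=\inf\{t\ge0:\wt R_t=0\}\wedge T.
\]
We first bound $\Delta$ in terms of the MV solution alone. The device of stopping a signed density at zero is that of \cite{delbaen1996}.

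\begin{lemma}
\label{lem:sandwich}
We have
\begin{align}
\label{eq:sandwich}
\frac\theta2\,\Eb\big[(\wt R_T^-)^2\big]\le\Delta\le\frac{\theta\delta^2}2\,\Pb(\tau<T)\int_0^Th(t)^2\dd t.
\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:embed}, $\wt V=\beta-\frac1{2\theta}-\frac\theta2\Eb[\wt R_T^2]$ and $V\ge\beta-\frac1{2\theta}-\frac\theta2\Eb[(\wt R_T^+)^2]$. This gives the lower bound.

Let $Y=h\wt X^*-\beta$, with control $u$. The variable $Z:=\theta\wt R_\tau$ is nonnegative and has mean one. Let $X'$ be any admissible wealth process, with control $u'$. Since $\wt R_\tau=0$ on $\{\tau<T\}$, It\^o's formula and \eqref{eq:FOC} give
\[
\Eb\big[Z(X'(T)-\wt X^*(T))\big]=\theta\,\Eb\int_0^\tau(\wt R_t\xi+\wt q_t)\cdot(u'_t-u_t)\,\dd t\le0.
\]
Also, $\Eb[Z\wt X^*(T)]=\beta-\theta\Eb[\wt R_\tau^2]$. Using $Z$ in \eqref{eq:MMV}, we get $V\le\beta-\frac1{2\theta}-\frac\theta2\Eb[\wt R_\tau^2]$. Hence $\Delta\le\frac\theta2\Eb[\wt R_T^2\one_{\{\tau<T\}}]$.

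Now let $Y'$ follow $Y$ until $\tau$ and use the control $h\gamma(0)$ afterwards. Then $Y'_T$ differs from $\int_\tau^Th(t)\gamma(0)\cdot\dd W(t)$ by an $\Fc_\tau$-measurable variable. On $\{\tau<T\}$ we have $\Eb_\tau[\wt R_T]=0$, so \eqref{eq:prod} and \eqref{eq:FOC} give
\[
\Eb_\tau[\wt R_T^2]\le-\Eb_\tau[\wt R_TY'_T]=-\Eb_\tau\Big[\wt R_T\int_\tau^Th(t)\gamma(0)\cdot\dd W(t)\Big].
\]
By the Cauchy--Schwarz inequality, $\Eb_\tau[\wt R_T^2]\le\delta^2\int_0^Th(t)^2\dd t$ on $\{\tau<T\}$.
\end{proof}

\subsubsection{The Case \texorpdfstring{$0\in\Pi$}{0 in Pi}}
\label{subsub:in}

This is the known case (see \citealp{strub2020,du2023}). As $\delta=0$, \eqref{eq:sandwich} gives $\Delta=0$ and $\wt R\ge0$. Since $J_\theta\ge\wt J_\theta$, the strategy $\wt\pi^*(\cdot)$ also solves Problem \ref{prob:MMV}.

For uniqueness, let $X$ be any optimal MMV wealth process, $c$ the threshold of $X(T)$, and $Y=hX-c$. Then $Y$ solves the auxiliary problem and $\Eb[Y_T^-]=1/\theta$. Hence $Y_0<0$, since otherwise the zero control would have zero loss. Let $Y'$ be $Y$ stopped at its first zero. It corresponds to an admissible wealth process $X'$, and $0\le-Y'_T\le Y_T^-$. Therefore
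\[
\wt V\ge\wt J_\theta(X'(T))\ge c-\frac1{2\theta}-\frac\theta2\Eb[(Y'_T)^2]\ge c-\frac1{2\theta}-\frac\theta2\Eb[(Y_T^-)^2]=V=\wt V.
\]
Equality holds throughout, so $X'=\wt X^*$ and $Y'_T=-Y_T^-\le Y_T$. Since $Y$ and $Y'$ are $\Pb^0$-martingales with the same initial value, they are equal. Thus $X=\wt X^*$, which proves Theorem \ref{thm:main} when $0\in\Pi$.

\begin{remark}
Let $\Pi$ be a cone and $\xic:=\gamma(1)$. Then $\gamma(\rho)=\rho\xic$ for $\rho\ge0$, and \eqref{eq:pi_MV} becomes $\dd\wt R_t=-\wt R_t\xic\cdot\dd W(t)$. Hence $\beta-h(t)\wt X^*(t)=\Eb^0_t[\wt R_T]=\ee^{\xi\cdot\xic(T-t)}\wt R_t$. Comparing diffusion coefficients recovers the strategy of \cite{shen2022},
\[
\pi^*(t)=\wt\pi^*(t)=\Big(x_0\ee^{rt}+\frac1\theta\,\ee^{-r(T-t)+\xi\cdot\xic T}-\wt X^*(t)\Big)\Sigma^{-1}\sigma\xic.
\]
\end{remark}

\subsubsection{The Case \texorpdfstring{$0\notin\Pi$}{0 not in Pi}}
\label{subsub:out}

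Existence and uniqueness are given by Theorems \ref{thm:MMV} and \ref{thm:MV}. By \eqref{eq:MVbounds},
\begin{align}
\label{eq:elliptic}
\delta/C\le|\wt q_t|\le C(\delta+|\wt R_t|).
\end{align}
Thus $\wt R$ has moments of all orders, and $\wt R_T=\beta-\wt X^*(T)$ has support $\Rb$ by Lemma \ref{lem:nondeg}(ii). Now \eqref{eq:sandwich} gives $\Delta>0$, which completes the proof of (a).

If $\pi^\top B$ is constant on $\Pi$, then $\gamma$ is constant by Lemma \ref{lem:gamma}(iii). By \eqref{eq:pi_MMV} and \eqref{eq:pi_MV}, both investors hold the minimum-variance portfolio $\Sigma^{-1}\sigma\gamma(0)$ at all times.

Conversely, suppose $\pi^*(\cdot)=\wt\pi^*(\cdot)$. Denote the common wealth process by $X$ and the common control by $u$, and write $\dd R^*_t=q^*_t\cdot\dd W(t)$. We shall compare the two optimality conditions just before maturity. Since $X(T)$ has full support, $\Eb[(\beta-X(T))^+]>\Eb[\beta-X(T)]=1/\theta$. Therefore $\kappa<\beta$.

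For $0<\varepsilon<T$, let $E_\varepsilon:=\{h(T-\varepsilon)X(T-\varepsilon)\le\kappa-\varepsilon^{1/4}\}$ and $\Theta_\varepsilon:=X(T)-h(T-\varepsilon)X(T-\varepsilon)$. Because $|u_t|\le C(\delta+|\wt R_t|)$, we have $\Eb[\Theta_\varepsilon^4]=O(\varepsilon^2)$. Moreover,
\[
R^*_T-\wt R_T=\kappa-\beta+(X(T)-\kappa)^+,\qquad\text{and}\qquad (X(T)-\kappa)^+\le\varepsilon^{-1/4}\Theta_\varepsilon^2\ \text{ on }E_\varepsilon.
\]
Since $E_\varepsilon\in\Fc_{T-\varepsilon}$, the It\^o isometry gives
\[
\Eb\Big[\one_{E_\varepsilon}\int_{T-\varepsilon}^T|q^*_s-\wt q_s|^2\dd s\Big]\le\Eb\Big[\one_{E_\varepsilon}\big((X(T)-\kappa)^+\big)^2\Big]=O(\varepsilon^{3/2}).
\]
Take $\varepsilon_j=2^{-j}T$. We can choose $s_j\in(T-\varepsilon_j,T)$ such that \eqref{eq:pi_MMV}, \eqref{eq:pi_MV}, and the MMV condition \eqref{eq:FOC} hold a.s.\ at $s_j$, and such that $\Eb[\one_{E_{\varepsilon_j}}|q^*_{s_j}-\wt q_{s_j}|^2]=O(\varepsilon_j^{1/2})$. These bounds are summable. On $\{X(T)<\kappa\}$, the event $E_{\varepsilon_j}$ occurs for all large $j$, so $q^*_{s_j}-\wt q_{s_j}\to0$ a.s.\ there. Since $a_{s_j}\to1$, \eqref{eq:pi_MV} also gives
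\begin{align}
\label{eq:limit}
u_{s_j}\to u_\infty:=\gamma(\beta-X(T)),\qquad \wt q_{s_j}\to-u_\infty\qquad\text{a.s.\ on }\Omega.
\end{align}
Passing to the limit in the MMV condition \eqref{eq:FOC}, we obtain a.s.\ on $\{X(T)<\kappa\}$
\[
\big((\kappa-X(T))\xi-u_\infty\big)\cdot(z-u_\infty)\le0\qquad\text{for all }z\in K.
\]
By \eqref{eq:proj}, this means $\gamma(\kappa-X(T))=\gamma(\beta-X(T))$. Full support and the continuity of $\gamma$ yield
\begin{align}
\label{eq:periodic}
\gamma(\rho)=\gamma(\rho+\beta-\kappa)\qquad\text{for all }\rho\ge0.
\end{align}

On $[0,\infty)$, the function $\xi\cdot\gamma$ is thus periodic and nondecreasing, hence constant. By Lemma \ref{lem:gamma}(i), $\gamma=\gamma(0)$ on $[0,\infty)$. Since $\rho^*>0$, \eqref{eq:pi_MMV} now gives $u_{s_j}=h(s_j)\gamma(0)$. By \eqref{eq:limit}, $\gamma(\beta-X(T))=\gamma(0)$ a.s. Using full support once more, $\gamma$ is constant on all of $\Rb$. Lemma \ref{lem:gamma}(iii) shows that $\pi^\top B$ is constant on $\Pi$. This completes the proof of Theorem \ref{thm:main}. \qed

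\begin{example}
(1) Let $n=1$ and $B\ne0$. The two strategies coincide for $\Pi=[0,1]$, but they differ for $\Pi=[\varepsilon,1]$ and for $\Pi=[\varepsilon,\infty)$ whenever $0<\varepsilon<1$.
(2) Let $\Pi=\{\pi\in\Rb^n_+:\pi_1+\dots+\pi_n=1\}$, a fixed long-only budget for the risky assets. The two values always differ. The two strategies coincide exactly when all risky assets have the same expected return.
\end{example}

\subsubsection{The Size of the Gap}
\label{subsub:gap}

For $0\notin\Pi$, define
\begin{align}
\label{eq:S}
\Sc:=\max_{\nu>0}\bigg\{\int_0^{\ee^{-rT}/\theta}\frac{r\rho+\sqrt{r^2\rho^2+\nu^2m(\rho)^2}}{m(\rho)^2}\,\dd\rho-\frac{\nu^2T}2\bigg\}.
\end{align}
When $r=0$, this reduces to
\[
\Sc=\frac1{2T}\bigg(\int_0^{1/\theta}\frac{\dd\rho}{|\Proj_K[\rho\xi]|}\bigg)^2.
\]

\begin{theorem}
\label{thm:gap}
There is a constant $C$, depending only on $(r,T,|\xi|)$, such that for every nonempty closed convex $\Pi$ with $0\notin\Pi$, every $\theta>0$, and every $x_0\in\Rb$,
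\begin{align}
\label{eq:gap}
\Big|\log\frac{V-\wt V}{\theta\delta^2}+\Sc\Big|\le C\big(1+\sqrt{\Sc}\big).
\end{align}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:sandwich}, the task is to estimate the probability that $D$ reaches zero. We use a Lamperti change of scale and an exponential change of measure, as in small-noise large deviations (see \citealp{freidlin2012}). The difficulty is that the volatility of $D$ involves the unknown process $a$; this is handled in Step 3.

\emph{Step 1: change of scale.} The function $\Phi(\rho):=\int_0^\rho\dd z/m(z)$ maps $[0,\infty)$ onto itself. Define $k$ by $k(\Phi(\rho)):=\rho/m(\rho)$, and put $I:=\Phi(D_0)=\Phi(\ee^{-rT}/\theta)$. By Lemma \ref{lem:gamma}, $0\le m'(\rho)\le\min\{|\xi|,m(\rho)/\rho\}$ for a.e.\ $\rho>0$. Hence $k(0)=0$ and $k'(\Phi(\rho))=1-\rho m'(\rho)/m(\rho)\in[0,1]$.

Let $\overline W:=\int(\wt q/|\wt q|)\cdot\dd W$, a scalar Brownian motion. By Theorem \ref{thm:MV},
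\[
\dd D_t=rD_t\,\dd t+\varsigma_t\,m(D_t)\,\dd\overline W_t,\qquad \varsigma_t:=\frac{a_t\,m(D_t/a_t)}{m(D_t)}\in[a_{\min},1].
\]
Below we apply It\^o's formula to $\mathrm C^1$ functions with locally Lipschitz derivatives. This is justified by the It\^o--Tanaka and occupation formulas. As the volatility is positive, Lebesgue null sets of states play no role. On $[0,\tau]$, the process $U:=\Phi(D)$ starts from $I$ and satisfies
\begin{align}
\label{eq:dU}
\dd U_t=\big(rk(U_t)-b_t\big)\dd t+\varsigma_t\,\dd\overline W_t,\qquad 0\le b_t\le\frac{|\xi|}2,\qquad b_t\,k(U_t)\le\frac12,
\end{align}
where $b_t:=\frac12\varsigma_t^2m'(D_t)$. For $\nu>0$, put
\[
v_\nu:=\sqrt{r^2k^2+\nu^2},\qquad \omega_\nu:=rk+v_\nu,\qquad F_\nu(y):=\int_0^y\omega_\nu(z)\,\dd z,\qquad H_\nu(y):=\int_0^y\frac{\dd z}{v_\nu(z)}.
\]
Then $|v_\nu'|\le|r|$, $|\omega_\nu'|\le2|r|$, $0<\omega_\nu\le\nu+2|r|k$, and
\begin{align}
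\label{eq:omega}
\tfrac12\omega_\nu^2=rk\,\omega_\nu+\tfrac12\nu^2=v_\nu\omega_\nu-\tfrac12\nu^2.
\end{align}

The expression maximized in \eqref{eq:S} is $F_\nu(I)-\nu^2T/2$, and its derivative in $\nu$ is $\nu(H_\nu(I)-T)$. The function $\nu\mapsto H_\nu(I)$ is strictly decreasing, and
\[
\int_0^I\frac{\dd y}{\nu+|r|y}\le H_\nu(I)\le\frac I\nu.
\]
So the maximum is attained at the unique $\nu_*$ with $H_{\nu_*}(I)=T$, and
\begin{align}
\label{eq:nu}
T\nu_*\le I\le T\ee^{|r|T}\nu_*.
\end{align}
On $[0,I]$ we therefore have $v_{\nu_*}\le C\nu_*$ and, by \eqref{eq:omega}, $\omega_{\nu_*}\ge\nu_*^2/(2v_{\nu_*})\ge\nu_*/C$. Again by \eqref{eq:omega},
\[
\Sc=\int_0^I\frac{\omega_{\nu_*}^2}{2v_{\nu_*}}\,\dd y\ge\frac{\nu_*^2}C.
\]
It thus suffices to prove \eqref{eq:gap} with $C(1+\nu_*)$ on the right.

\emph{Step 2: upper bound.} Take $\nu=\nu_*$. By \eqref{eq:dU} and \eqref{eq:omega}, the drift of $\ee^{-F_\nu(U)}$, divided by $\ee^{-F_\nu(U)}$, is
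\[
-\omega_\nu(rk-b)+\tfrac12\varsigma^2(\omega_\nu^2-\omega_\nu')\le\tfrac12\nu^2+b\,\omega_\nu+|r|\le\lambda:=\tfrac12\nu^2+\tfrac12|\xi|\nu+2|r|.
\]
Hence $\exp(-F_\nu(U_t)-\lambda t)$, stopped at $\tau$, is a bounded supermartingale. It follows that
\[
\Pb(\tau<T)\le\ee^{-F_\nu(I)+\lambda T}\le\ee^{-\Sc+C(1+\nu_*)}.
\]
Lemma \ref{lem:sandwich} gives the required upper bound on $\Delta$.

\emph{Step 3: the deviation of $\varsigma$ from one is integrable in space.} By \eqref{eq:MVbounds} and $a\ge a_{\min}$, there is $C_*=C_*(r,T,|\xi|)$ such that $1/a_t-1\le C_*/(1+k(U_t)^2)$ for $t<\tau$. Put $\epsilon(y):=C_*k(y)/(1+k(y)^2)$. As $m$ is nondecreasing on $[0,\infty)$,
\[
\Phi(D_t/a_t)-U_t\le(1/a_t-1)\,k(U_t)\le\epsilon(U_t).
\]
Since $1/\varsigma_t=k(\Phi(D_t/a_t))/k(U_t)$, we obtain
\begin{align}
\label{eq:g}
\frac1{\varsigma_t}-1\le g(U_t),\qquad\text{where }\ g(y):=\frac{k(y+\epsilon(y))-k(y)}{k(y)}.
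\end{align}
If $y<z<y+\epsilon(y)$, then $k(y)\le k(z)\le(1+C_*)k(y)$. Consequently, $1/k(y)\le C/k(z)$ and $z-y\le Ck(z)/(1+k(z)^2)$. Fubini's theorem gives
\begin{align}
\label{eq:intg}
\int_0^\infty g(y)\,\dd y=\int_0^\infty k'(z)\int_0^z\frac{\one_{\{z<y+\epsilon(y)\}}}{k(y)}\,\dd y\,\dd z\le C\int_0^\infty\frac{k'(z)}{1+k(z)^2}\,\dd z\le C.
\end{align}

\emph{Step 4: a measure under which zero is reached in time.} Take $\nu=\nu_*+L$, where $L\ge1$ will depend only on $(r,T,|\xi|)$, and drop the subscript $\nu$. By \eqref{eq:nu}, we have $\nu\le v\le C_0\nu$ and $\omega\le2C_0\nu$ on $[0,I+\nu]$, where $C_0:=1+|r|(1+T\ee^{|r|T})$. On $[0,I]$,
\[
\frac L{2C_0^2\nu}\le\frac{\nu^2-\nu_*^2}{2v^2}\le1-\frac{v_{\nu_*}}v\le1-\frac{\nu_*}\nu=\frac L\nu.
\]
Dividing by $v_{\nu_*}$ and integrating over $[0,I]$ gives
\begin{align}
\label{eq:time}
\frac{TL}{2C_0^2\nu}\le T-H(I)\le\frac{TL}\nu.
\end{align}

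Let $\zeta:=\inf\{t:U_t\notin(0,I+\nu)\}\wedge T$, so that $\zeta\le\tau$. Let $\eta_t:=\omega(U_t)/\varsigma_t$ for $t\le\zeta$ and $\eta_t:=0$ afterwards. As $\eta$ is bounded, we may define $\Qb$ by
\[
\frac{\dd\Qb}{\dd\Pb}=\exp\Big(-\int_0^\zeta\eta_t\,\dd\overline W_t-\frac12\int_0^\zeta\eta_t^2\,\dd t\Big).
\]
Then $W^\Qb:=\overline W+\int\eta\,\dd t$ is a $\Qb$-Brownian motion, and on $[0,\zeta]$,
\begin{align}
\label{eq:dUQ}
\dd U_t=-\big(v(U_t)+b_t\big)\dd t+\varsigma_t\,\dd W^\Qb_t.
\end{align}
By It\^o's formula,
\[
H(U_\zeta)-H(I)+\zeta=-\int_0^\zeta\Big(\frac bv+\frac{\varsigma^2v'}{2v^2}\Big)\dd t+\int_0^\zeta\frac\varsigma v\,\dd W^\Qb.
\]
The $\Lc^1(\Qb)$-norm of the right side is at most $C_1/\nu$, where $C_1:=(|\xi|+|r|)T/2+\sqrt T$. Hence the event $E:=\{|H(U_\zeta)-H(I)+\zeta|\le4C_1/\nu\}$ satisfies $\Qb(E)\ge3/4$.

Fix $L\ge1$ with $L>4C_0C_1$ and $TL\ge2C_0^2(4C_1+1)$. On $E$ we have $U_\zeta\ne I+\nu$, because $H(I+\nu)-H(I)\ge1/C_0>4C_1/\nu$. We also have $\zeta\le H(I)+4C_1/\nu\le T-1/\nu$ by \eqref{eq:time}. So $U_\zeta=0$ on $E$, and the other half of \eqref{eq:time} gives
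\begin{align}
\label{eq:window}
T-\frac C\nu\le\zeta=\tau\le T-\frac1\nu\qquad\text{on }E.
\end{align}

\emph{Step 5: lower bound.} Let $\ell^y$ be the local time of $U$ at $y>0$, and let $f(x):=\min\{1,\ee^{2\nu(x-y)}\}$. In \eqref{eq:dUQ} the drift is at most $-\nu$ and $\varsigma\le1$. Hence the $\dd t$-term in the It\^o--Tanaka formula for $f(U)$ is nonpositive, while the local time term is $-\nu\ell^y$. Since $0\le f\le1$, we get $\Eb^\Qb[\ell^y_\zeta]\le1/\nu$. The occupation formula, $\varsigma\ge a_{\min}$, \eqref{eq:g}, and \eqref{eq:intg} now give
\begin{align}
\label{eq:occ}
\Eb^\Qb\int_0^\zeta(\varsigma_t^{-2}-1)\,\dd t\le C\,\Eb^\Qb\int_0^\zeta g(U_t)\,\varsigma_t^2\,\dd t=C\int_0^\infty g(y)\,\Eb^\Qb[\ell^y_\zeta]\,\dd y\le\frac C\nu.
\end{align}

Applying It\^o's formula to $F(U)$, and using $F\ge0$, $b\ge0$, and $|\omega'|\le2|r|$, we find
\[
\int_0^\zeta v\omega\,\dd t\le F(I)+|r|T+\int_0^\zeta\varsigma\omega\,\dd W^\Qb.
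\]
By \eqref{eq:omega}, $\frac12\eta^2=v\omega-\frac12\nu^2+\frac12\omega^2(\varsigma^{-2}-1)$ on $[0,\zeta]$. Therefore
\[
\log\frac{\dd\Qb}{\dd\Pb}=-\int_0^\zeta\eta\,\dd W^\Qb+\frac12\int_0^\zeta\eta^2\,\dd t\le F(I)-\frac{\nu^2\zeta}2+|r|T+\Xi,
\]
where
\[
\Xi:=\Big|\int_0^\zeta(\varsigma\omega-\eta)\,\dd W^\Qb\Big|+\frac12\int_0^\zeta\omega^2(\varsigma^{-2}-1)\,\dd t.
\]
By \eqref{eq:occ} and $\omega\le2C_0\nu$, we have $\Eb^\Qb[\Xi]\le C\nu$. The event $E':=E\cap\{\Xi\le4\,\Eb^\Qb[\Xi]\}$ satisfies $\Qb(E')\ge1/2$. On $E'$, the inequality $F(I)-\nu^2T/2\le\Sc$ and \eqref{eq:window} give $\log(\dd\Qb/\dd\Pb)\le\Sc+C\nu$. Thus
\[
\Pb(\tau\le T-1/\nu)\ge\Pb(E')\ge\tfrac12\,\ee^{-\Sc-C\nu}.
\]
On $\{\tau\le T-1/\nu\}$, Lemma \ref{lem:nondeg}(i) and \eqref{eq:elliptic} give $\Eb_\tau[\wt R_T^-]\ge\delta/(C\sqrt\nu)$. By Jensen's inequality and Lemma \ref{lem:sandwich},
\[
\Delta\ge\frac{\theta\delta^2}{C\nu}\,\ee^{-\Sc-C\nu}.
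\]
Since $\nu=\nu_*+L$, this is the required lower bound.
\end{proof}

\begin{corollary}
\label{cor:rates}
Fix the market and $T$. In (i) and (ii), fix also a nonempty closed convex $\Pi$ with $0\notin\Pi$.
\begin{enumerate}
\item[(i)] Let $\xi_\infty$ be the projection of $\xi$ onto the recession cone of $K$. If $\xi_\infty\ne0$, then
\[
\log\Delta\sim-\frac{(\log\theta)^2}{2|\xi_\infty|^2T}\qquad\text{as }\theta\downarrow0.
\]
\item[(ii)] If $m_\infty:=\lim_{\rho\to\infty}m(\rho)$ is finite, for instance if $\Pi$ is compact, then
\[
\log\Delta\sim-\frac1{2\theta^2m_\infty^2\int_0^Th(t)^2\dd t}\qquad\text{as }\theta\downarrow0.
\]
\item[(iii)] Let $\Gamma\subset\Rb^n$ be a closed convex cone with $\xic:=\Proj_{\sigma^\top\Gamma}[\xi]\ne0$, and let $-\pi_0\notin\Gamma$. For fixed $\theta$ and $\Pi=\varepsilon\pi_0+\Gamma$,
\[
\log\Delta\sim-\frac{(\log\varepsilon)^2}{2|\xic|^2T}\qquad\text{as }\varepsilon\downarrow0.
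\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) As $\rho\to\infty$, the vector $\gamma(\rho)/\rho$ stays bounded and its limit points lie in the recession cone. For $z$ in that cone, $\gamma(0)+\rho z\in K$, so $|\xi-\gamma(\rho)/\rho|\le|\xi-z-\gamma(0)/\rho|$. Hence $\gamma(\rho)/\rho\to\xi_\infty$. It follows that $k$ is bounded and $I\sim|\log\theta|/|\xi_\infty|$. Since $|\omega_\nu-\nu|\le2|r|k$, we get $\Sc=I^2/(2T)+O(I)$. Now apply \eqref{eq:gap}.

(ii) Replace $(\rho,\nu)$ by $(\rho/\theta,\nu/\theta)$ in \eqref{eq:S}. Then $\theta^2\Sc$ is given by the same formula, with upper limit $\ee^{-rT}$ and with $m(\rho/\theta)\in[\delta,m_\infty]$ in place of $m(\rho)$. The integrals converge uniformly for bounded $\nu$, and the maximizers stay bounded by \eqref{eq:nu}. Thus $\theta^2\Sc$ tends to the maximum computed with the constant function $m_\infty$.

For that function, $k(y)=y$ and $I=\ee^{-rT}/m_\infty$. Solving $H_{\nu_*}(I)=T$ gives $\nu_*=rI/\sinh(rT)$, read as $I/T$ if $r=0$. The maximum is $I^2/(2\int_0^T\ee^{-2rt}\dd t)=1/(2m_\infty^2\int_0^Th(t)^2\dd t)$. Now apply \eqref{eq:gap}.

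(iii) Here $\Pi=\varepsilon\Pi_1$, where $\Pi_1:=\pi_0+\Gamma$ has recession cone $\Gamma$ and does not contain the origin. Rescaling $\rho$ in \eqref{eq:S} shows that $\Sc$ takes the same value for $(\theta,\varepsilon\Pi_1)$ as for $(\varepsilon\theta,\Pi_1)$. Its asymptotics are given in the proof of (i). Since $\log\delta=\log\varepsilon+O(1)$ and the constant in \eqref{eq:gap} does not depend on $\Pi$, the claim follows.
\end{proof}

\subsubsection{Further Discussions}
\label{subsub:dis}

Theorem \ref{thm:main} has a simple economic reading. Both investors choose points on the curve $\gamma$, indexed by their current risk tolerance. When $0\in\Pi$, they can leave the market as wealth approaches the threshold, so the region where their preferences disagree is never visited. When $0\notin\Pi$, the compulsory exposure carries wealth across the threshold with positive probability. The MV investor then has a negative risk tolerance and wishes to lower the expected return, whereas the risk tolerance of the MMV investor stays positive. Their strategies can agree only if the constraint leaves no choice of expected return.

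When $0\notin\Pi$, Lemma \ref{lem:nondeg}(i), applied to $\kappa-hX^*$ under $\Pb^0$, gives $\Pb(X^*(T)>\kappa)>0$. The worst-case density $\theta(\kappa-X^*(T))^+$ in \eqref{eq:MMV} therefore vanishes with positive probability. In contrast with the conic case, the worst-case measure is not equivalent to $\Pb$.

Corollary \ref{cor:rates}(iii) measures the stability of the theorem of \cite{shen2022}. A translation that removes the origin from the cone always separates the two values, but when $\xic\ne0$ the gap vanishes faster than every power of the translation. At the other extreme, Lemma \ref{lem:sandwich} gives $\Delta\le\frac12\theta\delta^2\int_0^Th(t)^2\dd t$ for every closed convex $\Pi$, and the factor $\frac12$ cannot be lowered. Indeed, let $\Pi$ be a singleton. Then $\Vb[X(T)]=\delta^2\int_0^Th(t)^2\dd t$, and Lemma \ref{lem:embed} gives, for each $c\in\Rb$,
\[
\liminf_{\theta\to\infty}\frac\Delta\theta\ge\frac12\Vb[X(T)]-\frac12\Eb\big[((c-X(T))^+)^2\big].
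\]
The last term vanishes as $c\to-\infty$.

\section{Conclusions}
\label{sec:con}

In a GBM market with constant coefficients, we have determined all closed convex constraints under which MMV and MV investors behave alike. Their values agree exactly when the zero portfolio is allowed. Their strategies agree exactly when the zero portfolio is allowed or all allowed portfolios have the same expected excess return. When the values differ, the exponent of the gap is determined by the projections $\Proj_K[\rho\xi]$, with an error that is uniform in the constraint and the risk aversion. The proof of Lemma \ref{lem:key} uses the fact that wealth is the only state variable. We do not know the corresponding classification of strategies for random coefficients, and we leave it for future work.

\end{document}
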